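# EXACT MINIMAX RISK FOR COMPLETING A TALL RATING MATRIX WITH A BOUNDED-DEGREE SOCIAL NETWORK UNDER TASTE-INDEPENDENT DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* On many platforms a user has only a few friends and a few ratings, so latent positions cannot be estimated consistently. We determine how well a low-rank rating matrix can then be completed. The network is a random dot product graph of bounded expected degree. We assume that degrees and missingness are independent of the users' tastes, and that the number of ratings per product diverges, however slowly. Over all bounded latent distributions of any finite dimension with given second moments, the asymptotic minimax risk is given exactly by a matrix Riccati recursion on a Poisson tree. A polynomial-time estimator that is given no model parameters comes arbitrarily close to this risk. No estimator does better in the worst case, even if it is given all of them. The condition on the ratings per product is necessary. The result persists with a single rating per user, provided that every taste coordinate is correlated between friends. We also derive an exchange rate between friendships and ratings. Under uniform missingness, we show that the spectral method MCNet with a bounded embedding dimension asymptotically ignores such a network.

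*Key words and phrases:* Kriging, matrix completion, minimax risk, random dot product graph, Riccati recursion, social network.

## 1. Introduction

A platform that recommends products must predict many ratings from very few. It often knows which users are friends, and friends tend to have similar tastes. Two questions follow. By how much can the network reduce the error of matrix completion, and which procedure achieves that reduction?

Side information has been used in two main ways. Observed covariates enter through a regression term (Mao, Chen, and Wong (2019)); see Agarwal, Choi, and Yuan (2026) and Yang and Ma (2026) for recent work. Networks usually enter through a smoothness penalty (Ma et al. (2011); Rao et al. (2015)). Wang, Shen, and Jiang (2023) connected the two approaches. They modeled the network as a random dot product graph (RDPG) with latent positions $\mathbf X$, and the mean ratings as $\mathbf X\boldsymbol\beta_0+\mathbf B_0$, with $\mathbf B_0$ of low rank. Their method, MCNet, first estimates $\mathbf X$ by spectral embedding and then uses it as a covariate. They proved upper bounds on its error, and left open the joint use of the ratings and the network, because the natural criterion is nonconvex.

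That theory requires growing degrees, whereas the motivating data are much sparser. In the five Yelp cities that they analyzed, the average user has between 0.9 and 2.9 friends, and between 1.6 and 2.1 ratings. Only the number of ratings per restaurant is large, ranging from 10 to 46. In such a regime the risk does not tend to zero, and methods must be compared through its limiting value.

The available sharp results concern other problems. Ahn et al. (2018) and Zhang, Tan, and Suh (2021) studied thresholds for exact recovery with discrete ratings, a few user clusters, and logarithmic degrees. Cao, Liang, and Valiant (2023) and Zhang et al. (2026) estimated the product second-moment matrix from two or more ratings per user, without a network. At bounded degree, belief propagation is optimal for two symmetric communities with side information (Mossel and Xu (2016); Yu and Polyanskiy (2022)). The property behind this optimality, called boundary irrelevance, can fail with four or more communities (Gu and Polyanskiy (2023)). Baranwal, Fountoulakis, and Jagannath (2023) proved the optimality of message passing among local classifiers.

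This article treats bounded degrees and a bounded number of ratings per user, with continuous tastes and unknown product parameters. Our main restriction is that a user's expected degree and missingness pattern are independent of that user's tastes. Both may vary between users, and products may vary in popularity. We obtain four results.

1. We find the exact asymptotic minimax risk $R^*$ when the number of ratings per product diverges, and show that this divergence is necessary. The worst case is over bounded RDPG models of arbitrary finite dimension with given second moments.
2. We give an estimator, based only on convex programs, that approaches $R^*$ without knowing the rank, the latent dimension, the product parameters, or the noise level. In the minimax sense, this settles what any joint procedure can achieve in this regime.
3. We prove the same result with one rating per user, when every taste coordinate is correlated between friends. Without a network, such data cannot improve on the product means in the worst case.
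4. We derive from $R^*$ the value of a friendship and a cold-start threshold. We also show that MCNet, with uniform missingness and a bounded embedding dimension, realizes none of the available gain.

Several ingredients are borrowed. Matching a linear rule with a nearly Gaussian prior is the strategy of Pinsker (1980). Riccati recursions on trees appear in Chou, Willsky, and Benveniste (1994), and Evans et al. (2000) related linear estimators on trees to electrical energy. Kriging on graphs was used by Xu, Dyer, and Owen (2010), and Jia and Benson (2021) derived graph learning rules from a postulated Gaussian field. Our use of Grothendieck's inequality follows Srebro and Shraibman (2005) and Guédon and Vershynin (2016). The new steps are the least favorable RDPGs, a boundary irrelevance argument for matrix-valued and possibly singular information, and the estimation of covariances between products at every network distance.

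Section 2 introduces the model, the recursion, and the estimator. Section 3 states the minimax theorems, and Section 4 gives their consequences. Section 5 lists what remains open. The proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1 Notation

There are $n_1$ users and $n_2$ products, and limits are taken as $n_1,n_2\to\infty$ unless indicated otherwise. The loss is $d^2(\mathbf H_1,\mathbf H_2)=\|\mathbf H_1-\mathbf H_2\|_F^2/(n_1n_2)$. We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\succeq$ for the positive semidefinite order, and $\mathbf H^+$ for the pseudoinverse. The norm $\|\mathbf H\|_{\infty\to1}$ is the maximum of $\mathbf y^{\mathrm T}\mathbf H\mathbf y'$ over sign vectors $\mathbf y,\mathbf y'$. The network distance is $\operatorname{dist}$, and $\mathcal B(i,t)$ is the set of users within distance $t$ of user $i$. Finally, $[y]_h$ is the projection of $y$ onto $[-h,h]$.

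### 2.2 The Model

User $i$ has a type $\xi_i\sim\mu$, and a sociability and an activity $(w_i,a_i)\sim H$. These variables are unobserved and independent across users, and $\xi_i$ is independent of $(w_i,a_i)$. Put $\bar w=Ew_i$ and $\bar a=Ea_i$. For a function $\mathbf x$ with values in $\mathbb R^d$, the adjacency matrix is

$$
\mathbf M\sim\mathrm{RDPG}(\mathbf X),\qquad \mathbf X_{i\cdot}=w_i\,\mathbf x(\xi_i)^{\mathrm T}/\sqrt{n_1\bar w}. \tag{2.1}
$$

Thus, given the user variables, the edges are independent with probabilities $\mathbf X_{i\cdot}\mathbf X_{i'\cdot}^{\mathrm T}$. The kernel $\kappa(\xi,\xi')=\mathbf x(\xi)^{\mathrm T}\mathbf x(\xi')$ is assumed to satisfy

$$
\kappa\ge0,\qquad \int\kappa(\xi,\xi')\,\mu(d\xi')=1\quad\text{for all }\xi, \tag{2.2}
$$

so user $i$ has about $w_i$ friends on average.

The ratings are $Y_{ij}=A_{0ij}+\epsilon_{ij}$, where

$$
A_{0ij}=c_j+\boldsymbol\beta_j^{\mathrm T}\mathbf u_i,\qquad \mathbf u_i=\mathbf u(\xi_i)\in\mathbb R^r .
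$$

We call $\mathbf u_i$ the taste of user $i$, and $\boldsymbol\beta_j$ the loading of product $j$. The tastes are normalized by

$$
\int\mathbf u\,d\mu=\mathbf 0,\qquad \int\mathbf u\mathbf u^{\mathrm T}d\mu=\mathbf I,\qquad \int\kappa(\xi,\xi')\mathbf u(\xi')\,\mu(d\xi')=\boldsymbol\Lambda\mathbf u(\xi), \tag{2.3}
$$

where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r)$ and $0\le\lambda_k<1$. The number $\lambda_k$ is the correlation of the $k$th taste coordinate between friends.

Apart from the requirement $\lambda_k<1$, which holds whenever $\kappa>0$, (2.3) is only a choice of basis. To see this, suppose that the columns of $\mathbf A_0$ come from a finite-dimensional space of functions of $\xi$. Add the constants and the coordinates of $\mathbf x$ to this space, and keep its mean-zero part. The integral operator of $\kappa$ is positive semidefinite and preserves that part, so it has an orthonormal eigenbasis there. Eigenfunctions with $\lambda_k>0$ are linear in $\mathbf x$, and those with $\lambda_k=0$ are orthogonal to $\mathbf x$. For constant $w_i$, this is the population form of the decomposition $\mathbf X\boldsymbol\beta_0+\mathbf B_0$ of Wang, Shen, and Jiang (2023).

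Let $W_{ij}=1$ if $Y_{ij}$ is observed. Product $j$ has a popularity $b_j>0$, where $\sum_jb_j=n_2$, and we put $\pi_j=b_j/n_2$. Given the activities, the rows of $\mathbf W$ are independent of each other and of all other variables. We consider two sampling schemes.

- **Scheme I.** The $W_{ij}$ are independent Bernoulli variables with means $\theta_{ij}=a_i\pi_j$.
- **Scheme II.** Here $a_i=1$, and each user rates exactly one product, chosen with probabilities $\pi_j$.

### 2.3 The Riccati Recursion

Let $\nu$ be the limiting empirical distribution of the pairs $(b_j,\boldsymbol\beta_j)$, and define

$$
\mathbf S=\int\boldsymbol\beta\boldsymbol\beta^{\mathrm T}d\nu,\qquad \widetilde{\mathbf S}=\int b\,\boldsymbol\beta\boldsymbol\beta^{\mathrm T}d\nu,\qquad \boldsymbol\Gamma=\mathbf I-\boldsymbol\Lambda^2 .
$$

The *design tree* $\mathcal T$ is generated as follows. The root $o$ has $(w_o,a_o)\sim H$. Every other vertex independently has $(w_v,a_v)$ drawn from $wH(dw,da)/\bar w$. Vertex $v$ has $\mathrm{Poisson}(w_v)$ children. It has $\mathrm{Poisson}(a_v)$ ratings under Scheme I, and one rating under Scheme II. Each rating $e$ carries an independent loading $\boldsymbol\beta_e$ drawn from $b\,\nu(db,d\boldsymbol\beta)$. We write $|v|$ for the depth of $v$.

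Put $\mathbf J_v=\sigma^{-2}\sum_{e\text{ at }v}\boldsymbol\beta_e\boldsymbol\beta_e^{\mathrm T}$, where $\sigma^2$ is the noise variance, and consider the recursion

$$
\mathbf Q_v=\mathbf J_v+\sum_{v'\text{ child of }v}\Psi(\mathbf Q_{v'}),\qquad \Psi(\mathbf Q)=\boldsymbol\Lambda\mathbf Q(\mathbf I+\boldsymbol\Gamma\mathbf Q)^{-1}\boldsymbol\Lambda . \tag{2.4}
$$

Because $\Psi(\mathbf Q)=\boldsymbol\Lambda\{\boldsymbol\Gamma^{-1}-(\boldsymbol\Gamma+\boldsymbol\Gamma\mathbf Q\boldsymbol\Gamma)^{-1}\}\boldsymbol\Lambda$, the map $\Psi$ is increasing and bounded by $\boldsymbol\Lambda^2\boldsymbol\Gamma^{-1}$. Let $\mathbf Q_o^{(t)}$ be the value at the root when the tree is cut off below depth $t$. It increases to a finite limit $\mathbf Q_o$. Define

$$
R_t=E\operatorname{tr}\{\mathbf S(\mathbf I+\mathbf Q_o^{(t)})^{-1}\},\qquad R^*=\lim_{t\to\infty}R_t=E\operatorname{tr}\{\mathbf S(\mathbf I+\mathbf Q_o)^{-1}\}. \tag{2.5}
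$$

For example, take Scheme I with $r=1$, $\beta_j=\pm1$, and constant $w$ and $a$. Then $R^*=E(1+q)^{-1}$, where $q$ is the smallest nonnegative solution of

$$
q\overset{d}{=}\frac{\mathrm{Poisson}(a)}{\sigma^2}+\sum_{k=1}^{\mathrm{Poisson}(w)}\frac{\lambda^2q_k}{1+(1-\lambda^2)q_k},
$$

and the $q_k$ are independent copies of $q$.

### 2.4 Estimation by Network Kriging

Write an observed entry as $e=(i_e,j_e)$, with value $Y_e$. Let $\mathcal E_\ell$ be the set of ordered pairs of distinct observed entries whose users are at distance $\ell$. For such a pair, the limiting mean of $Y_eY_{e'}$ is the $(j_e,j_{e'})$th entry of

$$
\mathbf G_\ell=\big(c_jc_{j'}+\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Lambda^\ell\boldsymbol\beta_{j'}\big)_{j,j'}\succeq\mathbf 0,\qquad \boldsymbol\Lambda^0=\mathbf I .
$$

These matrices can be estimated even though $\mathbf X$ cannot. For an integer tuning parameter $h$, let

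$$
\widehat{\mathbf G}_\ell\in\operatorname*{argmin}_{\mathbf G\succeq\mathbf 0,\ \max_jG_{jj}\le h}\ \sum_{(e,e')\in\mathcal E_\ell}(Y_eY_{e'}-G_{j_ej_{e'}})^2 . \tag{2.6}
$$

This is a convex semidefinite program. A feasible point whose objective is within one of the minimum suffices, so Algorithm 1 runs in polynomial time.

**Algorithm 1** Network kriging.

1. Compute the mean $\widehat c_j$ and the variance $\widehat s_j^2$ of the observed ratings of each product, taking both to be zero if there are none.
2. Compute $\widehat{\mathbf G}_\ell$ for $\ell=0,\ldots,2h$. Under Scheme II, where $\mathcal E_0$ is empty, set instead $\widehat{\mathbf G}_0=\sum_{\ell=1}^h(-1)^{\ell-1}\binom h\ell\widehat{\mathbf G}_\ell$. Put $\widehat C_\ell(j,j')=\widehat G_{\ell,jj'}-\widehat c_j\widehat c_{j'}$.
3. For each $(i,j)$, let $e$ and $e'$ range over the observed entries of the users in $\mathcal B(i,h)$. Set
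$$
\widehat\Sigma_{ee}=\widehat s_{j_e}^2,\qquad \widehat\Sigma_{ee'}=\widehat C_{\operatorname{dist}(i_e,i_{e'})}(j_e,j_{e'})\ \ (e\ne e'),\qquad \widehat\gamma_e=\widehat C_{\operatorname{dist}(i,i_e)}(j,j_e).
$$
4. Return $\widehat A^{(h)}_{ij}=\big[\widehat c_j+\widehat{\boldsymbol\gamma}^{\mathrm T}\widehat{\boldsymbol\Sigma}^+(Y_e-\widehat c_{j_e})_e\big]_h$.

## 3. Main Results

We use the following conditions, in which $L$ is a constant.

(C1) The errors are independent and identically distributed, and independent of all other variables. They have mean zero, variance $\sigma^2>0$, and fourth moment at most $L$.

(C2) The network satisfies (2.1) and (2.2), with $d\le L$ and $\kappa\le L$.

(C3) The tastes satisfy (2.3), with $\|\mathbf u\|_2\le L$ and $\max_j|c_j|\le L$.

(C4) Sampling follows Scheme I or II. The law $H$ has compact support in $(0,\infty)^2$. The pairs $(b_j,\boldsymbol\beta_j)$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R^r$, and their empirical distribution converges weakly to $\nu$.

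(C5) (a) $n_1/n_2\to\infty$. (b) Under Scheme II, $\min_k\lambda_k>0$.

Fix $\boldsymbol\Lambda$, $\sigma^2$, $H$, the scheme, and the pairs $(b_j,\boldsymbol\beta_j)$. Let $\mathcal P_L$ be the set of all choices of $\mu$, $\mathbf x$, $\mathbf u$, $(c_j)$, and the noise law that satisfy (C1)–(C3). The minimax risk is

$$
\mathfrak R(L)=\inf_{\widehat{\mathbf A}}\sup_{\mathcal P_L}E\,d^2(\widehat{\mathbf A},\mathbf A_0),
$$

where $\widehat{\mathbf A}$ is any function of $\mathbf M$, $\mathbf W$, and $\mathbf W\circ\mathbf Y$. The matrix $\mathbf S$ may be singular, and the network need not have a giant component. Condition (C5)(a) says that the number of ratings per product diverges.

The lower bound rests on the *Gaussian tree model*. Given $\mathcal T$, let $\mathbf u_o\sim N(\mathbf 0,\mathbf I)$. For each child $v'$ of $v$, let $\mathbf u_{v'}=\boldsymbol\Lambda\mathbf u_v+\boldsymbol\Gamma^{1/2}\mathbf z_{v'}$, with independent standard normal vectors $\mathbf z_{v'}$. A rating at $v$ is $Y_e=\boldsymbol\beta_e^{\mathrm T}\mathbf u_v+\epsilon_e$, with independent $N(0,\sigma^2)$ noise. Let $\mathcal G_t$ be generated by $\mathcal T$, all the ratings, and the tastes at depth at least $t$. Put

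$$
R_t^\partial=E\operatorname{tr}\{\mathbf S\operatorname{Cov}(\mathbf u_o\mid\mathcal G_t)\}.
$$

**Lemma 3.1.** *Under (C4), there are $C<\infty$ and $\varrho<1$ such that, for all $t\ge1$,*

$$
R_t^\partial\le R^*\le R_{t+r}\le R_t^\partial+C\varrho^t .
$$

Thus, in the Gaussian tree model, distant tastes have exponentially small value once the ratings are known. This holds at every degree and every positive activity level. We transfer it to finite-dimensional RDPGs.

**Theorem 3.1.** *Assume (C4).*

*(a) For every $\varepsilon>0$, there are an $L$ and a member of $\mathcal P_L$, neither depending on $n_1$ or $n_2$, under which*

$$
\liminf\ \inf_{\widehat{\mathbf A}}E\,d^2(\widehat{\mathbf A},\mathbf A_0)\ge R^*-\varepsilon .
$$

*(b) If $\bar an_1/n_2\le m$ for a constant $m$, then*

$$
\lim_{L\to\infty}\liminf\mathfrak R(L)\ge R^*+\frac{C_0\sigma^2}{1+m},
$$

*where $C_0>0$ is an absolute constant.*

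Part (a) concerns a single model. It therefore applies to estimators that know every parameter, use the whole network, and have unlimited computing time.

The upper bound requires the following lemma. It allows almost all pairs of products to be absent from $\mathcal E_\ell$. Let $h_0$ be a constant that bounds $\max_{ij}|A_{0ij}|$ and $\max_j(c_j^2+\|\boldsymbol\beta_j\|_2^2)$ throughout $\mathcal P_L$.

**Lemma 3.2.** *Assume (C1)–(C4) and (C5)(a). Fix $h\ge h_0$ and $\ell\ge0$, with $\ell\ge1$ under Scheme II, and put $\boldsymbol\Delta_\ell=\widehat{\mathbf G}_\ell-\mathbf G_\ell$. Then, uniformly over $\mathcal P_L$,*

$$
\frac1{n_1}\sum_{(e,e')\in\mathcal E_\ell}\Delta_{\ell,j_ej_{e'}}^2+\frac{\|\boldsymbol\Delta_\ell\|_F^2}{n_2^2}=o_p(1).
$$

**Theorem 3.2.** *Assume (C4) and (C5). There are $C<\infty$ and $\varrho<1$ such that, for every $L$ and every $h\ge h_0$,*

$$
\limsup\ \sup_{\mathcal P_L}E\,d^2(\widehat{\mathbf A}^{(h)},\mathbf A_0)\le R^*+C\varrho^h .
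$$

*Consequently,*

$$
\lim_{L\to\infty}\liminf\mathfrak R(L)=\lim_{L\to\infty}\limsup\mathfrak R(L)=E\operatorname{tr}\{\mathbf S(\mathbf I+\mathbf Q_o)^{-1}\}.
$$

**Remark 1.** Algorithm 1 does not use $r$, $\boldsymbol\Lambda$, $\sigma^2$, $H$, or the product parameters. It therefore approaches the minimax risk of each of these classes, with no cost for adaptation. By Theorem 3.1(b), the formula fails when the number of ratings per product stays bounded. In a particular model, a nonlinear method may have a risk below $R^*$, but no method improves on $R^*$ by a fixed amount over all the models.

**Remark 2.** Under Scheme II, the network is indispensable. Suppose that $\mathbf u_i$ has a symmetric law and that the loadings are multiplied by unknown independent random signs. Reversing the sign of $\boldsymbol\beta_j$, together with the tastes of all users who rated product $j$, preserves both the prior and the observed ratings. It also reverses $A_{0ij}-c_j$ for every other user $i$. Given only the ratings, the posterior mean of each unobserved entry is therefore $c_j$, and the limiting Bayes risk is $\operatorname{tr}\mathbf S$. The value $R^*$ does not depend on the signs, and it is smaller than $\operatorname{tr}\mathbf S$ whenever $\mathbf S\ne\mathbf 0$.

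## 4. The Value of the Network

Throughout this section, we assume (C4) with Scheme I.

### 4.1 Performance as the Data Density Varies

Let $R_0=E\operatorname{tr}\{\mathbf S(\mathbf I+\mathbf J_o)^{-1}\}$ be the value of (2.5) with no network. Let $D=Ew_i^2/\bar w$ be the mean number of children of a nonroot vertex.

**Proposition 4.1.**

*(a) $R^*<R_0$ if and only if $\boldsymbol\Lambda\mathbf S\ne\mathbf 0$.*

*(b) Multiply all activities by $\tau$. Then $\lim_{\tau\downarrow0}R^*<\operatorname{tr}\mathbf S$ if and only if $D\lambda_k^2>1$ for some $k$ with $S_{kk}>0$.*

*(c) Suppose that $\mathbf S$ is nonsingular, and multiply all sociabilities and activities by $\tau$. Then, with $(w,a)\sim H$,*

$$
\lim_{\tau\to\infty}\tau R^*=E\operatorname{tr}\Big[\mathbf S\big\{a\,\sigma^{-2}\widetilde{\mathbf S}+w\,\boldsymbol\Lambda^2(\mathbf I-\boldsymbol\Lambda^2)^{-1}\big\}^{-1}\Big].
$$

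Part (b) concerns cold starts. Above the threshold, a fixed share of the variation in $\mathbf A_0$ remains predictable however small the fraction of users who rate anything. The threshold is that of Kesten and Stigum (1966). It is known to govern Gaussian reconstruction on trees (Mossel, Roch, and Sly (2013)), and Kanade, Mossel, and Schramm (2016) studied vanishing side information in block models.

Part (c) gives the exchange rate. When $r=1$ and $\beta_j=\pm1$, one friend is worth $\sigma^2\lambda^2/(1-\lambda^2)$ of the user's own ratings in this limit.

### 4.2 Performance of MCNet

Suppose that $a_i=\bar a$ and $b_j=1$. Put $\widehat\theta=\sum_{ij}W_{ij}/(n_1n_2)$ and $\widetilde{\mathbf Y}=\mathbf W\circ\mathbf Y/\widehat\theta$. The estimator of Wang, Shen, and Jiang (2023) has the form

$$
\widehat{\mathbf A}^{\mathrm{MC}}=\widehat{\mathbf X}(\widehat{\mathbf X}^{\mathrm T}\widehat{\mathbf X}+\eta\mathbf I)^{-1}\widehat{\mathbf X}^{\mathrm T}\widetilde{\mathbf Y}+\operatorname{shr}(\mathbf P_{\widehat{\mathbf X}}^\perp\widetilde{\mathbf Y}).
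$$

Here $\eta\ge0$, $\widehat{\mathbf X}$ is the adjacency spectral embedding, and $\mathbf P_{\widehat{\mathbf X}}^\perp$ projects onto the orthogonal complement of its columns. The map $\operatorname{shr}$ soft-thresholds the singular values and then divides them by a number that is at least one.

**Proposition 4.2.** *Assume (C1)–(C5), $a_i=\bar a$, $b_j=1$, and a bounded embedding dimension. Then*

$$
d^2\big(\widehat{\mathbf A}^{\mathrm{MC}},\operatorname{shr}(\widetilde{\mathbf Y})\big)=o_p(1).
$$

*If the tuning parameters of $\operatorname{shr}$ do not depend on $\mathbf M$, then*

$$
\lim_{L\to\infty}\liminf\ \sup_{\mathcal P_L}E\,d^2(\widehat{\mathbf A}^{\mathrm{MC}},\mathbf A_0)\ge R_0 .
$$

The estimator $\operatorname{shr}(\widetilde{\mathbf Y})$ makes no use of the embedding. The cause is the familiar fact that the largest eigenvalues of a sparse graph come from its high-degree vertices (Krivelevich and Sudakov (2003)). The proposition does not conflict with the theory of Wang, Shen, and Jiang (2023), which assumes growing degrees.

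## 5. Conclusion

For tall rating matrices with bounded-degree RDPG networks and taste-independent designs, one recursion gives the exact minimax risk, and network kriging approaches it. Three questions remain open. First, we do not cover degrees or missing probabilities that depend on tastes, and in particular not the general logistic missingness model of Wang, Shen, and Jiang (2023). Second, the dimension of our least favorable RDPG grows as $\varepsilon\to0$, so for a prescribed dimension we have shown only that $R^*$ is an upper bound. Third, the results are asymptotic, and we have not studied the finite-sample behavior of Algorithm 1.

## Supplementary Material

To obtain uniformity over $\mathcal P_L$, we work along an arbitrary sequence of its members. The letter $C$ denotes constants that depend neither on $n_1,n_2$ nor on that sequence.

### S1. Local Approximation

Let $\mathcal T_n$ be the design tree in which each rating carries a product label $j$, drawn with probability $\pi_j$, and the loading $\boldsymbol\beta_j$. Give the root a type drawn from $\mu$. Give each child of $v$ an independent type drawn from $\kappa(\xi_v,\xi')\mu(d\xi')$. Generate the rating values as in Section 2.2.

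Given $\mathcal T_n$, every type has law $\mu$, by (2.2) and the symmetry of $\kappa$. Conditioning on the type of the last common ancestor and using (2.3) gives

$$
E(\mathbf u_v\mid\mathcal T_n)=\mathbf 0,\qquad E(\mathbf u_v\mathbf u_{v'}^{\mathrm T}\mid\mathcal T_n)=\boldsymbol\Lambda^{\operatorname{dist}(v,v')}. \tag{S.1}
$$

The Gaussian tree model has the same moments.

**Lemma S1.** *Assume (C1)–(C4) and fix $t$. Then $E|\mathcal B(i,t)|^2\le C$. The radius-$t$ neighborhoods of two given users, with their user variables and ratings, can be coupled with the first $t$ generations of two independent copies of the tree model above. The coupling fails with probability $O(n_1^{-1}+n_2^{-1})$.*

*Proof.* This is the usual exploration argument (Bollobás, Janson, and Riordan (2007)). The edge probabilities are at most $C/n_1$. Domination by a branching process with $\mathrm{Binomial}(n_1,C/n_1)$ offspring gives the moment bound.

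Explore the two neighborhoods breadth first. When $s$ users have been found, the variables of the remaining users are independent, with density $1+O(s/n_1)$ relative to $\mu\times H$. The new neighbors of the next user $v$ therefore form a binomial point process. It is within total variation distance $O(s/n_1)$ of the Poisson process with intensity

$$
w_v\,\kappa(\xi_v,\xi')\mu(d\xi')\,w'H(dw',da')/\bar w .
$$

By (2.2), this is the offspring law of the tree. An additional edge to a user already found has probability $O(s/n_1)$. Under Scheme I, replacing a row of $\mathbf W$ by Poisson variables costs at most $\sum_j\theta_{ij}^2=O(1/n_2)$. Summing these errors and using the moment bound completes the proof. ∎

We record a consequence. Suppose that $f_i$ is a function of the radius-$t$ neighborhood of user $i$, with $|f_i|\le C|\mathcal B(i,t)|$. Then $n_1^{-1}\sum_if_i$ differs from its expectation in the tree model by $o_p(1)$. Indeed, truncation at level $K$ costs $O(1/K)$ in mean, and the coupling shows that the truncated average has vanishing variance. We call this the *local law of large numbers*.

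### S2. Proof of Lemma 3.1

We work in the Gaussian tree model. The log-likelihood of the ratings in a finite subtree rooted at $v'$ is quadratic in $\mathbf u_{v'}$. If its Hessian is $-\mathbf Q$, then integrating over $\mathbf u_{v'}\sim N(\boldsymbol\Lambda\mathbf u_v,\boldsymbol\Gamma)$ gives the Hessian $-\Psi(\mathbf Q)$ in the parent's taste $\mathbf u_v$. Hence $(\mathbf I+\mathbf Q_o^{(t)})^{-1}$ is the covariance of $\mathbf u_o$ given $\mathcal T$ and the ratings at depth at most $t$. Therefore $R_t$ is the Bayes risk for these data under the loss $\|\mathbf S^{1/2}(\widehat{\mathbf u}-\mathbf u_o)\|_2^2$. Because $\mathcal G_t$ contains all the ratings, $R_t^\partial\le R^*\le R_{t+r}$.

**Step 1: reduction.** Let $\mathbf O=\sum_{\ell=0}^{r-1}\boldsymbol\Lambda^\ell\widetilde{\mathbf S}\boldsymbol\Lambda^\ell$. Its null space is orthogonal to $\nu$-almost every loading, and is invariant under $\boldsymbol\Lambda$ by the Cayley–Hamilton theorem. The components of the Gaussian field in this space and in its orthogonal complement are therefore independent. The first component enters neither the ratings nor the loss. We discard it, and so may assume that $\mathbf O$ is invertible.

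Let $\mathcal T_{<t}$ consist of the variables $(w_v,a_v)$, the loadings, and the numbers of children of the vertices at depth less than $t$. By the Markov property,

$$
\widehat{\mathbf u}_t:=E(\mathbf u_o\mid\mathcal G_t)=\sum_{e\text{ at depth}<t}\boldsymbol\alpha_eY_e+\sum_{|v|=t}\boldsymbol\Omega_v\mathbf u_v ,
$$

with coefficients that are functions of $\mathcal T_{<t}$. Define

$$
\Theta_t=E\sum_{|v|=t}\|\mathbf S^{1/2}\boldsymbol\Omega_v\|_F^2 .
$$

**Step 2: moving the boundary raises the risk by at least a multiple of $\Theta_t$.** Since $\mathcal G_{t+1}\subset\mathcal G_t$, the law of total covariance gives

$$
R_{t+1}^\partial-R_t^\partial=E\operatorname{tr}\{\mathbf S\operatorname{Cov}(\widehat{\mathbf u}_t\mid\mathcal G_{t+1})\}.
$$

The right side can only decrease if we also condition on the tastes at depth less than $t$. The tastes at depth $t$ are then independent, with covariances

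$$
\mathbf V_v=(\boldsymbol\Gamma^{-1}+k_v\boldsymbol\Lambda^2\boldsymbol\Gamma^{-1}+\mathbf J_v)^{-1},
$$

where $k_v$ is the number of children of $v$. Given $\mathcal T_{<t}$, each $\mathbf V_v$ has a fixed law on the positive definite matrices, so its conditional mean is at least $C_1\mathbf I$ for some $C_1>0$. Thus

$$
R_{t+1}^\partial-R_t^\partial\ge C_1\Theta_t . \tag{S.2}
$$

**Step 3: replacing the boundary by ratings costs at most a multiple of $\Theta_t$.** For $|v|=t$, let $\mathbf y_{v,\ell}$ be the sum of $\boldsymbol\beta_eY_e$ over the ratings made $\ell$ generations below $v$, where $\ell=0$ refers to $v$ itself. Let $g_\ell>0$ be the expected number of these ratings. Let $\mathcal H$ be generated by $\mathcal T_{<t}$, the tastes at depth at most $t$, and the ratings at depth less than $t$. Then $E(\mathbf y_{v,\ell}\mid\mathcal H)=g_\ell\widetilde{\mathbf S}\boldsymbol\Lambda^\ell\mathbf u_v$. Hence

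$$
\mathbf u_v^\dagger=\mathbf O^{-1}\sum_{\ell=0}^{r-1}g_\ell^{-1}\boldsymbol\Lambda^\ell\mathbf y_{v,\ell}
$$

satisfies $E(\mathbf u_v^\dagger\mid\mathcal H)=\mathbf u_v$.

Given $\mathcal H$, the errors $\mathbf u_v^\dagger-\mathbf u_v$ are independent across $v$. Given only $\mathcal T_{<t}$, each has a fixed law with finite second moments, because $\mathbf u_v$ is standard normal. Its covariance is thus at most $C_2\mathbf I$.

Substitute $\mathbf u_v^\dagger$ for $\mathbf u_v$ in $\widehat{\mathbf u}_t$. The result depends only on $\mathcal T$ and the ratings at depth less than $t+r$. Since $\mathbf u_o-\widehat{\mathbf u}_t$ is $\mathcal H$-measurable, all cross terms in its risk vanish. Therefore

$$
R_{t+r}\le R_t^\partial+C_2\Theta_t . \tag{S.3}
$$

**Step 4: contraction.** Put $\delta_t=R^*-R_t^\partial\ge0$ and $C_3=\max(2,C_2/C_1)$. By (S.2) and (S.3),

$$
\delta_t\le R_{t+r}-R_t^\partial\le C_3(\delta_t-\delta_{t+1}).
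$$

Hence $\delta_{t+1}\le(1-1/C_3)\delta_t$ and $R_{t+r}-R_t^\partial\le C_3\delta_t$. ∎

### S3. Proof of Theorem 3.1

**Step 1: the least favorable models.** Fix an integer $N$. For $k\le r$ and $l\le N$, let $(\zeta_{kl},\zeta'_{kl})$ be independent pairs of uniform signs with correlation $\lambda_k$. Put $\xi=(\sum_l\zeta_{kl})_{k\le r}$, and define $\xi'$ likewise. Let $\mu$ be the law of $\xi$, and let $\kappa$ be the density of $(\xi,\xi')$ relative to $\mu\times\mu$. Take $\mathbf u(\xi)=\xi/\sqrt N$, $c_j=0$, and Gaussian noise.

The value $\kappa(\xi,\xi')$ is the average of $\prod_{k,l}(1+\lambda_k\zeta_{kl}\zeta'_{kl})$ over all pairs of sign arrays with sums $\xi$ and $\xi'$. This product is a positive semidefinite kernel, and so is its average. Thus $\kappa$ is a Gram matrix of rank at most $(N+1)^r$. It satisfies (2.2) because $\xi$ and $\xi'$ both have law $\mu$. Moreover, (2.3) holds because $E(\xi'\mid\zeta)=\boldsymbol\Lambda\xi$. The model therefore belongs to $\mathcal P_L$ for large $L$.

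**Step 2: reduction to a tree.** The treatment of absent edges in this step follows Mossel, Neeman, and Sly (2015). Fix $t\ge1$ and a user $i$, and put $\mathcal U=\mathcal B(i,t-1)$. In addition to the data, reveal all sociabilities and activities, and all types outside $\mathcal U$. The users are exchangeable, so every estimator has risk at least

$$
E\operatorname{tr}\Big\{\Big(n_2^{-1}\sum_j\boldsymbol\beta_j\boldsymbol\beta_j^{\mathrm T}\Big)\operatorname{Cov}(\mathbf u_i\mid\text{revealed variables})\Big\}. \tag{S.4}
$$

The posterior of $(\xi_v)_{v\in\mathcal U}$ is proportional to the product of four terms: the prior, the likelihood of the ratings in $\mathcal U$, a factor $\kappa$ for each edge meeting $\mathcal U$, and the probability of the absent edges meeting $\mathcal U$. The logarithm of the last term is

$$
-\sum_{v\in\mathcal U}\frac{w_v}{n_1\bar w}\sum_{i'\notin\mathcal U}w_{i'}\kappa(\xi_v,\xi_{i'})+O\big(|\mathcal B(i,t)|^2/n_1\big).
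$$

There are finitely many types, and $|\mathcal B(i,t)|=O_p(1)$. By (2.2) and the law of large numbers, this expression equals $-\sum_{v\in\mathcal U}w_v+o_p(1)$, uniformly in $(\xi_v)_{v\in\mathcal U}$. Dropping the last term therefore changes the posterior covariance of the bounded vector $\mathbf u_i$ by $o_p(1)$.

When $\mathcal B(i,t)$ induces a tree, the other three terms give the tree posterior with the types at depth $t$ revealed. For a fixed finite design, the expected posterior covariance is bounded. It is also continuous in the loadings, because the joint law of the types and the ratings is continuous in total variation. By Lemma S1 and (C4), the quantity (S.4) converges to $R^\partial_{t,N}$, the analog of $R_t^\partial$ for the model of Step 1.

**Step 3: the Gaussian limit.** We show that $\liminf_{N\to\infty}R^\partial_{t,N}\ge R_t^\partial$. Fix the design up to depth $t$ and a vector $\boldsymbol\beta$.

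The type process can be generated by running $rN$ independent sign-valued Markov chains on the tree and summing over $l$. This is because the law of a child's sums depends on the parent's signs only through their sums. Thus $(\mathbf u_v)_{|v|\le t}$ is a normalized sum of $N$ independent and identically distributed sign vectors, with covariance (S.1). Every sign pattern has positive probability, because $\lambda_k<1$.

We use the following case of the lattice local limit theorem (Bhattacharya and Rao (1976), Section 22). Suppose that $\boldsymbol\chi_1,\boldsymbol\chi_2,\ldots$ are independent and identically distributed with support $\{0,1\}^p$. Let $\varphi$ be the centered normal density with the same covariance. Then

$$
\sup_{\mathbf z\in\mathbb Z^p}\Big|N^{p/2}\Pr\Big(\sum_{l\le N}\boldsymbol\chi_l=\mathbf z\Big)-\varphi\Big(\frac{\mathbf z-NE\boldsymbol\chi_1}{\sqrt N}\Big)\Big|\to0 .
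$$

Form $\widetilde{\mathbf u}_v$ by adding to each coordinate of $\mathbf u_v$ an independent uniform variable on $(-N^{-1/2},N^{-1/2})$. The lattice has spacing $2N^{-1/2}$, so $\widetilde{\mathbf u}_v$ determines $\mathbf u_v$. By the local limit theorem and Scheffé's lemma, $(\widetilde{\mathbf u}_v)_{|v|\le t}$ converges in total variation to the Gaussian field. Generating the ratings from $\widetilde{\mathbf u}_v$ rather than $\mathbf u_v$ changes their conditional law by $O(N^{-1/2})$ in total variation. Hence the joint law of the $\widetilde{\mathbf u}_v$ and the ratings converges in total variation to the Gaussian tree model.

Let $f_N$ be the posterior mean of $\boldsymbol\beta^{\mathrm T}\mathbf u_o$, regarded as a function of the ratings and $(\widetilde{\mathbf u}_v)_{|v|=t}$. Let $s^2$ be the corresponding posterior variance in the Gaussian model, and let $z$ be standard normal. For a normal law, a truncated squared loss is minimized at the mean. Therefore, for every $K$,

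$$
E\min\{(\boldsymbol\beta^{\mathrm T}\widetilde{\mathbf u}_o-f_N)^2,K\}\ge E\min(s^2z^2,K)-o(1)\qquad(N\to\infty).
$$

Since $\|\widetilde{\mathbf u}_o-\mathbf u_o\|_2\le\sqrt{r/N}$, letting $K\to\infty$ gives $\liminf_NE(\boldsymbol\beta^{\mathrm T}\mathbf u_o-f_N)^2\ge s^2$. Fatou's lemma, applied to the design and to $\boldsymbol\beta$ drawn from $\nu$, proves the claim.

For part (a), use Lemma 3.1 to choose $t$ with $R_t^\partial\ge R^*-\varepsilon/2$. Then choose $N$ with $R_{t,N}^\partial\ge R^*-\varepsilon$.

**Step 4: part (b).** In the same model, let the $c_j$ be independent and uniform on $\{-\delta,\delta\}$, where $\delta^2=\sigma^2/(1+m)$. With all variances conditional on the data, the Bayes risk equals

$$
\frac1{n_2}\sum_jE\operatorname{Var}(c_j)+\frac1{n_2}\sum_jE\operatorname{Var}(\boldsymbol\beta_j^{\mathrm T}\mathbf u_i)+2E\operatorname{tr}\operatorname{Cov}\Big(\frac1{n_2}\sum_jc_j\boldsymbol\beta_j,\ \mathbf u_i\Big).
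$$

The third term is $O(n_2^{-1/2})$ by the Cauchy–Schwarz inequality. The second can only decrease when the $c_j$ are revealed, so it is at least $R^*-\varepsilon-o(1)$ by Steps 2 and 3.

For the first term, reveal all the tastes. Then $c_j$ is observed $m_j=\sum_iW_{ij}$ times in Gaussian noise. By Markov's inequality, the expected fraction of products with $m_j\le2(1+m)$ is at least one half. For these products, $m_j\delta^2/\sigma^2\le2$. The Bayes error for each is thus at least $2C_0\delta^2$, where $2C_0>0$ is the Bayes error for a uniform sign at signal-to-noise ratio two. Letting $\varepsilon\to0$ finishes the proof. ∎

### S4. Proof of Lemma 3.2

We drop the index $\ell$ from $\mathbf G_\ell$, $\widehat{\mathbf G}_\ell$, and $\boldsymbol\Delta_\ell$. Let $n_1F_{jj'}$ be the number of pairs in $\mathcal E_\ell$ with products $(j,j')$, and let $n_1Z_{jj'}$ be the sum of $Y_eY_{e'}$ over these pairs. Put $\rho=E\sum_{|v|=\ell}a_oa_v>0$, and define

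$$
\mathbf E_1=\mathbf F-\rho\,\boldsymbol\pi\boldsymbol\pi^{\mathrm T},\qquad \mathbf E_2=\mathbf Z-\rho\,(\boldsymbol\pi\boldsymbol\pi^{\mathrm T})\circ\mathbf G .
$$

We first prove that

$$
\|\mathbf E_1\|_{\infty\to1}+\|\mathbf E_2\|_{\infty\to1}=o_p(1). \tag{S.5}
$$

We treat $\mathbf E_2$. The argument for $\mathbf E_1$ is the same with every rating replaced by one. Let $\mathcal F$ be generated by the network and the user variables. Given $\mathcal F$, the rows of $(\mathbf W,\mathbf Y)$ are independent.

**Step 1: the conditional mean.** Put $\bar{\mathbf u}_i=(1,\mathbf u_i^{\mathrm T})^{\mathrm T}$ and $\bar{\boldsymbol\beta}_j=(c_j,\boldsymbol\beta_j^{\mathrm T})^{\mathrm T}$. Then

$$
E(Z_{jj'}\mid\mathcal F)=\pi_j\pi_{j'}\bar{\boldsymbol\beta}_j^{\mathrm T}\mathbf U\bar{\boldsymbol\beta}_{j'},\qquad \mathbf U=\frac1{n_1}\sum_{\operatorname{dist}(i,i')=\ell}a_ia_{i'}\bar{\mathbf u}_i\bar{\mathbf u}_{i'}^{\mathrm T}.
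$$

The only exception is that the diagonal of $\mathbf Z$ vanishes when $\ell=0$, which contributes a total error of $O(\sum_j\pi_j^2)=O(1/n_2)$. By (S.1) and the local law of large numbers, $\mathbf U\to\rho\operatorname{diag}(1,\boldsymbol\Lambda^\ell)$ in probability. Hence the absolute entries of $E(\mathbf E_2\mid\mathcal F)$ sum to $o_p(1)$.

**Step 2: the fluctuation.** Let $T_i=\sum_jW_{ij}(1+|Y_{ij}|)$ and $B_i=|\mathcal B(i,\ell)|$. Then $E(T_i^3\mid\mathcal F)\le C$. Define $\mathbf Z^K$ in the same way as $\mathbf Z$, but keep only the pairs whose users both satisfy $\max(T_i,B_i)\le K$. By Hölder's inequality and Lemma S1,

$$
E\sum_{j,j'}|Z_{jj'}-Z^K_{jj'}|\le\frac2{n_1K}\,E\sum_{\operatorname{dist}(i,i')=\ell}T_iT_{i'}(T_i+B_i)\le\frac{C\,EB_1^2}K=O(1/K).
$$

For sign vectors $\mathbf y$ and $\mathbf y'$, changing one row of $(\mathbf W,\mathbf Y)$ changes $\mathbf y^{\mathrm T}\mathbf Z^K\mathbf y'$ by at most $4K^3/n_1$. The bounded differences inequality and a union bound give

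$$
\Pr\big\{\|\mathbf Z^K-E(\mathbf Z^K\mid\mathcal F)\|_{\infty\to1}>\varepsilon\big\}\le2\cdot4^{n_2}\exp\{-\varepsilon^2n_1/(8K^6)\}.
$$

This tends to zero by (C5)(a). Letting $K\to\infty$ proves (S.5).

**Step 3: least squares.** Grothendieck's inequality implies that

$$
|\langle\mathbf E,\mathbf H\rangle|\le2\|\mathbf E\|_{\infty\to1}\max_jH_{jj}\qquad\text{for all }\mathbf E\text{ and all }\mathbf H\succeq\mathbf 0 . \tag{S.6}
$$

The matrix $\mathbf G$ is feasible in (2.6), because $h\ge h_0$. Comparing the objective at $\widehat{\mathbf G}$ and at $\mathbf G$ gives

$$
\langle\mathbf F,\boldsymbol\Delta\circ\boldsymbol\Delta\rangle\le2\langle\mathbf Z-\mathbf F\circ\mathbf G,\boldsymbol\Delta\rangle+n_1^{-1}=2\langle\mathbf E_2,\boldsymbol\Delta\rangle-2\langle\mathbf E_1,\mathbf G\circ\boldsymbol\Delta\rangle+n_1^{-1}.
$$

By the Schur product theorem, each of $\boldsymbol\Delta$, $\mathbf G\circ\boldsymbol\Delta$, and $\boldsymbol\Delta\circ\boldsymbol\Delta$ is a signed sum of at most four positive semidefinite matrices with diagonal entries at most $h^2$. Thus (S.5) and (S.6) yield $\langle\mathbf F,\boldsymbol\Delta\circ\boldsymbol\Delta\rangle=o_p(1)$, which is the first term in the lemma. They also yield

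$$
\rho\sum_{j,j'}\pi_j\pi_{j'}\Delta_{jj'}^2=\langle\mathbf F-\mathbf E_1,\boldsymbol\Delta\circ\boldsymbol\Delta\rangle=o_p(1).
$$

Since $n_2\pi_j$ is bounded away from zero, the second term is $o_p(1)$ as well. ∎

### S5. Proof of Theorem 3.2

Let $(i^*,j^*)$ be a uniformly chosen entry, independent of all other variables. The risk is the mean squared error at this entry. Let $\mathcal N$ be the set of observed entries of the users in $\mathcal B(i^*,h)$. For $e,e'\in\mathcal N$, define

$$
\Sigma_{ee'}=\boldsymbol\beta_{j_e}^{\mathrm T}\boldsymbol\Lambda^{\operatorname{dist}(i_e,i_{e'})}\boldsymbol\beta_{j_{e'}}+\sigma^21\{e=e'\},\qquad \gamma_e=\boldsymbol\beta_{j^*}^{\mathrm T}\boldsymbol\Lambda^{\operatorname{dist}(i^*,i_e)}\boldsymbol\beta_{j_e},
$$

and put $A^\circ=c_{j^*}+\boldsymbol\gamma^{\mathrm T}\boldsymbol\Sigma^+(Y_e-c_{j_e})_e$. We first treat Scheme I.

**Step 1: the estimated coefficients converge.** Given $\mathbf W$, the observed ratings of product $j$ are independent and identically distributed. They have mean $c_j$, variance $s_j^2=\|\boldsymbol\beta_j\|_2^2+\sigma^2$, and bounded fourth moment. Their number $m_j$ is $\mathrm{Binomial}(n_1,\bar a\pi_j)$, and it diverges in probability, uniformly in $j$. Together with Lemma 3.2, this shows that

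$$
f_j=\min\Big\{1,\ |\widehat c_j-c_j|+|\widehat s_j^2-s_j^2|+\sum_{\ell=0}^h|\Delta_{\ell,j^*j}|\Big\}
$$

satisfies $n_2^{-1}\sum_jf_j=o_p(1)$. It also shows that $\widehat c_{j^*}-c_{j^*}=o_p(1)$. By the Cauchy–Schwarz inequality, the sum over all observed entries satisfies

$$
\frac1{n_1}\sum_ef_{j_e}\le\Big(\frac{n_2}{n_1^2}\sum_jm_j^2\Big)^{1/2}\Big(\frac1{n_2}\sum_jf_j\Big)^{1/2}=o_p(1). \tag{S.7}
$$

Call a user $i$ *small* if $|\mathcal B(i,2h)|\le K$. A given user $i'$ lies in $\mathcal B(i,h)$ for at most $K$ small users $i$. Indeed, all of them lie in $\mathcal B(i',h)$, which is contained in $\mathcal B(i,2h)$ for any one of them. Averaging over $i^*$ and using (S.7) and Lemma 3.2, we obtain

$$
1\{i^*\text{ is small}\}\Big(\sum_{e\in\mathcal N}f_{j_e}+\sum_{e\ne e'\in\mathcal N}\Delta^2_{\operatorname{dist}(i_e,i_{e'}),\,j_ej_{e'}}\Big)=o_p(1).
$$

The probability that $i^*$ is not small is $O(K^{-2})$, so the indicator can be removed. Also, $|\mathcal N|$ and the ratings in $\mathcal N$ are $O_p(1)$. Hence $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$, $\widehat{\boldsymbol\gamma}-\boldsymbol\gamma$, and $(\widehat c_{j_e}-c_{j_e})_e$ all have norm $o_p(1)$. This argument does not need the estimates to be independent of the ratings in $\mathcal N$.

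With probability tending to one, $\mathcal B(i^*,2h)$ induces a tree. The distances within $\mathcal B(i^*,h)$ are then tree distances, so $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$ by (S.1). Therefore

$$
\widehat A^{(h)}_{i^*j^*}-[A^\circ]_h=o_p(1).
$$

**Step 2: the limiting risk.** The losses of these two clipped predictors are at most $4h^2$, so their risks differ by $o(1)$. For the same reason, Lemma S1 allows us to compute the risk of $[A^\circ]_h$ in the tree model, with error $o(1)$. Removing the clipping can only increase the loss, because $h\ge h_0$.

Given $\mathcal T_n$ and $j^*$, the predictor $A^\circ$ is linear in the ratings. Its risk therefore depends only on $\sigma^2$ and the moments (S.1). In the Gaussian model with the same design, it is the posterior mean. Its conditional risk is thus $\boldsymbol\beta_{j^*}^{\mathrm T}(\mathbf I+\mathbf Q_o^{(h)})^{-1}\boldsymbol\beta_{j^*}$. This is a bounded continuous function of the loadings, so its expectation tends to $R_h$ by (C4). Lemma 3.1 gives $R_h\le R^*+C\varrho^h$, with $C$ and $\varrho$ not depending on $L$ or $h$.

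**Step 3: Scheme II.** We have $\sum_{\ell=1}^h(-1)^{\ell-1}\binom h\ell\lambda^\ell=1-(1-\lambda)^h$. By Lemma 3.2, $\widehat{\mathbf G}_0$ is therefore consistent, in the normalized Frobenius norm, for the matrix with entries

$$
G_{0,jj'}-\boldsymbol\beta_j^{\mathrm T}(\mathbf I-\boldsymbol\Lambda)^h\boldsymbol\beta_{j'} .
$$

No user has two ratings, so $\widehat{\mathbf G}_0$ is used only in the entry of $\widehat{\boldsymbol\gamma}$ that belongs to the rating $e$ of user $i^*$. Steps 1 and 2 apply with $\gamma_e$ shifted by a number $\delta$, where $|\delta|\le(1-\min_k\lambda_k)^h\max_j\|\boldsymbol\beta_j\|_2^2$. The residual of the best linear predictor is uncorrelated with the ratings. The shift therefore increases the conditional risk by $\delta^2(\boldsymbol\Sigma^{-1})_{ee}\le\delta^2/\sigma^2$, which is exponentially small in $h$ by (C5)(b).

This proves the upper bound under both schemes. Letting $h\to\infty$ gives $\limsup\mathfrak R(L)\le R^*$ for every $L$, and Theorem 3.1(a) gives the matching lower bound. ∎

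### S6. Proof of Proposition 4.1

(a) If $\boldsymbol\Lambda\mathbf S=\mathbf 0$, then $\boldsymbol\Lambda\mathbf J_v=\mathbf 0$ almost surely, and hence $\mathbf Q_o=\mathbf J_o$. Otherwise,

$$
\int\boldsymbol\beta^{\mathrm T}\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda\boldsymbol\beta\,d\nu=\|\mathbf S^{1/2}\boldsymbol\Lambda\mathbf S^{1/2}\|_F^2>0 .
$$

With positive probability, the root has no rating, and one of its children has a rating with $\boldsymbol\beta^{\mathrm T}\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda\boldsymbol\beta>0$. On this event, $\mathbf Q_o$ dominates a positive multiple of $\boldsymbol\Lambda\boldsymbol\beta\boldsymbol\beta^{\mathrm T}\boldsymbol\Lambda$, so $\operatorname{tr}\{\mathbf S(\mathbf I+\mathbf Q_o)^{-1}\}<\operatorname{tr}\mathbf S$. Since $\mathbf Q_o\succeq\mathbf J_o$ always holds, $R^*<R_0$.

(b) Lemma 3.1 gives $R^*(\tau)=\sup_tR_t^\partial(\tau)$ for $\tau>0$. Each $R_t^\partial(\tau)$ is nonincreasing in $\tau$. It is continuous at zero, because the probability of a rating at depth less than $t$ is $O(\tau)$. Interchanging the two suprema gives $\lim_{\tau\downarrow0}R^*(\tau)=\sup_tR_t^\partial(0)$.

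With no ratings, the taste coordinates are independent. The limit is therefore $\sum_kS_{kk}E(1+q_{o,k})^{-1}$, where $q_{o,k}$ is the limiting information that the boundary carries about coordinate $k$ of the root. Fix $k$ and drop it from the notation. These limits satisfy

$$
q_v=\sum_{v'\text{ child of }v}\psi(q_{v'}),\qquad \psi(q)=\frac{\lambda^2q}{1+(1-\lambda^2)q}.
$$

At a nonroot vertex, $Eq=D\,E\psi(q)<\infty$. If $D\lambda^2\le1$, then $D\psi(q)<q$ for all $q>0$. Hence $q=0$ almost surely, and so $q_o=0$.

If $D\lambda^2>1$, put $U_t=(D\lambda)^{-t}\sum_{|v|=t}u_v$. Then $E(U_tu_o)=\bar w/D$. Grouping pairs of vertices by the depth $s$ of their last common ancestor gives

$$
EU_t^2\le C(D\lambda)^{-2t}\sum_{s=0}^tD^s(D\lambda)^{2(t-s)}\le C\sum_{s\ge0}(D\lambda^2)^{-s}<\infty .
$$

The correlation between $U_t$ and $u_o$ thus stays away from zero, and $E(1+q_o)^{-1}<1$.

(c) Write $(w_v,a_v)$ for the values before scaling. By the law of large numbers, $\mathbf J_v/\tau\to a_v\sigma^{-2}\widetilde{\mathbf S}$ in probability, and this limit is positive definite. Since $\mathbf Q_v\succeq\mathbf J_v$, the bounded matrix $\Psi(\mathbf Q_v)$ tends to $\boldsymbol\Lambda^2\boldsymbol\Gamma^{-1}$ in mean. Hence

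$$
\mathbf Q_o/\tau\to a_o\sigma^{-2}\widetilde{\mathbf S}+w_o\boldsymbol\Lambda^2\boldsymbol\Gamma^{-1}\quad\text{in probability}.
$$

For small $\varepsilon>0$, a fourth-moment bound given $a_o$ shows that the event $\mathbf J_o\succeq\varepsilon\tau\mathbf I$ has probability $1-O(\tau^{-2})$. On this event, $\tau(\mathbf I+\mathbf Q_o)^{-1}$ is bounded. Its complement contributes $O(1/\tau)$ to $\tau R^*$. Bounded convergence completes the proof. ∎

### S7. Proof of Proposition 4.2

Let $d_0$ bound the embedding dimension. Let $\mathbf v_1,\ldots,\mathbf v_{d_0}$ be the unit eigenvectors of $\mathbf M$ whose eigenvalues $\omega_k$ are largest in absolute value, and let $\mathbf P$ project onto their span. The ridge term of $\widehat{\mathbf A}^{\mathrm{MC}}$ has Frobenius norm at most $\|\mathbf P\widetilde{\mathbf Y}\|_F$. The map $\operatorname{shr}$ is a proximal map multiplied by a number at most one, so it is 1-Lipschitz. Therefore

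$$
\|\widehat{\mathbf A}^{\mathrm{MC}}-\operatorname{shr}(\widetilde{\mathbf Y})\|_F\le2\|\mathbf P\widetilde{\mathbf Y}\|_F .
$$

We show that $\|\mathbf P\widetilde{\mathbf Y}\|_F^2=o_p(n_1n_2)$. With $\theta=\bar a/n_2$, we have $\widehat\theta/\theta\to1$ in probability, so we may replace $\widehat\theta$ by $\theta$. Given the network and the user variables, the entries of $\widetilde{\mathbf Y}-\mathbf A_0$ are then independent and centered, with variances at most $Cn_2$. Thus

$$
E\|\mathbf P(\widetilde{\mathbf Y}-\mathbf A_0)\|_F^2\le Cd_0n_2^2=o(n_1n_2).
$$

Next, $\|\mathbf P\mathbf A_0\|_F^2\le Cn_2\sum_k\|\mathbf v_k\|_1^2$, and

$$
|\omega_k|\,\|\mathbf v_k\|_1=\|\mathbf M\mathbf v_k\|_1\le\sum_i\deg(i)\,|v_{ki}|\le\Big\{\sum_i\deg(i)^2\Big\}^{1/2}=O_p(n_1^{1/2}).
$$

For every $K$, the local law of large numbers shows that a positive fraction of the users are centers of connected components that are stars with $K$ leaves. Each such component contributes an eigenvalue $\sqrt K$. Hence $\min_{k\le d_0}|\omega_k|\to\infty$ in probability, and $\|\mathbf P\mathbf A_0\|_F^2=o_p(n_1n_2)$. This proves the first claim.

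For the second claim, clip the entries of both estimators at $h_0$. Clipping does not increase the loss, and the risks of the two clipped estimators differ by $o(1)$. The clipped version of $\operatorname{shr}(\widetilde{\mathbf Y})$ does not use $\mathbf M$. When $\mathbf M$ is not observed, the users are independent. In the model of Step 1 of Section S3, the limiting Bayes risk is then that of a tree consisting only of its root. By the argument of Step 3 of that section, with no boundary, this risk is at least $R_0-\varepsilon$ for large $N$. ∎
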